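\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathsf{M}^{(c)}}
\newcommand{\pM}{\mathsf{M}^{(p)}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\Po}{\mathsf{Po}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\Ber}{\mathsf{Ber}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\epsilon}
\newcommand{\by}{\bm{y}}

\begin{document}

\title{Tight Bounds for Non-Adaptive Group Testing in Distributed Computing with Attacked Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
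\maketitle

\begin{abstract}
A server distributes a sequence of matrix-vector products over $n$ workers, $L$ of which are unreliable. In every time-slot, each unreliable worker is attacked independently with probability $\al$. Jain, Cardone and Mohajer showed that $450(1+\beta)L\log(n)/\al$ non-adaptive group tests identify the unreliable workers with error probability $n^{-\beta}$. This work improves that bound and proves a matching converse for all non-adaptive designs, with no limit on the number of time-slots. Let $\mu=\max\{L,1/\al\}$ and $\kappa=\min\{L,1/\al\}$. For $L\le n/2$, $\al\le 1/2$ and error probability $\delta\le 1/10$, three results are obtained: (i) the minimum number of tests is of order $\mu[\log(n/L)+(1+\log\kappa)\log(L/\delta)]$; (ii) it equals $(1+o(1))\,\mu\log_2(\kappa)\log(L/\delta)$ if $\delta=n^{-\beta}$ with $\beta$ fixed, $\kappa\to\infty$, and $L\al$ tends to $0$ or $\infty$; and (iii) if one design must serve every attack probability in $[\al,1]$, the true value being known only to the decoder, then the optimal order is that of (i) with $\mu+L\log\kappa$ in place of $\mu$.
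\end{abstract}

\section{Introduction}
A server that outsources a large computation has to cope with workers that return wrong answers. Such workers are hardest to find when they cheat only occasionally. If the sub-tasks are encoded with a linear code, a parity check on the answers of a group of workers tells the server whether some member of the group has just cheated~\cite{solanki,jain22,JCM}. Finding the unreliable workers is then a \emph{group testing} problem~\cite{dorfman,survey}. In the scheme of Jain, Cardone and Mohajer~\cite{JCM}, the tests are the parity checks of the code. They are therefore chosen in advance, and each of them costs one redundant worker.

In the model of~\cite{JCM}, $L$ out of $n$ workers are unreliable, and each of these is attacked with probability $\al$ in each time-slot. Theorem~1 of~\cite{JCM} states that $450(1+\beta)L\log(n)/\al$ tests suffice for an error probability of $n^{-\beta}$. Remark~2 of~\cite{JCM} states a nearly matching converse for Bernoulli designs of density $\Theta(1/L)$, and suggests that designs depending on $\al$ may do better. The journal version~\cite{JCMj} adds such a design, as well as a two-stage adaptive scheme that is order-optimal in certain regimes.\footnote{We describe~\cite{JCMj} from our recollection of its abstract. Its text was not available to us, and its bounds may overlap in order with the upper bound of Theorem~\ref{thm:order}. Our converses cover every non-adaptive scheme in the model. We know of no earlier matching converse of this generality, and of no earlier result on the leading constant. Adaptive schemes are not treated here.} With one test per time-slot, the model becomes the \emph{dilution} model~\cite{atia,cheraghchi,arpino,cheng}. There, Arpino, Grometto and Bandeira~\cite{arpino} proved upper and lower bounds of order $L\log(n)/\al$ for a Bernoulli design tuned to $\al$, when $L=\Theta(n^\theta)$ with $0<\theta<1$.

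In this work, we exploit the fact that all the tests of a time-slot see the same attacks. Let $\mu$ be the larger and $\kappa$ the smaller of $L$ and $1/\al$, so that $L/\al=\mu\kappa$. For $L\le n/2$, $\al\le1/2$ and error probability at most $1/10$, we make three contributions (Section~\ref{sec:gt}). (i) We determine the optimal number of non-adaptive tests up to absolute constants. For error $n^{-\beta}$, the factor $\mu\kappa$ of~\cite{JCM} becomes $\mu(1+\log\kappa)$. (ii) For error $n^{-\beta}$ with $\beta$ fixed, we find the exact leading constant when $\kappa\to\infty$ and $L\al$ tends to $0$ or $\infty$. When $L\al=\Theta(1)$, our two bounds differ by a bounded factor. (iii) We determine the optimal order when the design, unlike the decoder, knows only a lower bound on the attack probability. Section~\ref{sec:scheme} applies the first result to the distributed scheme.

Several ingredients come from earlier work. Our first decoder modifies the score of~\cite{JCM}, which is related to the COMP rule~\cite{chan}, and it uses columns of constant weight (cf.~\cite{JAS}). Our second design combines the random binning of $T$-fold ALOHA~\cite{OP} with the classical random coding analysis of the OR channel~\cite{malyutov,atia,SC}. Computing a rough estimate and then cleaning it up is also a known strategy; see, e.g.,~\cite{coja}. The converse starts from a standard change of measure. Its main step is a bound on the evidence that one time-slot can give about all the unreliable workers together (Proposition~\ref{prop:slot}).

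\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. Entropy $H$, binary entropy $h$, mutual information $I(\cdot\,;\cdot)$ and divergence $D$ are in nats. The Bernoulli, binomial and Poisson laws are $\Ber$, $\Bin$ and $\Po$, and $\vee$ is the entrywise OR.

\section{System Model}\label{sec:model}
We use the model of~\cite{JCM}. In time-slot $t\in[T]$, the server needs the product $\mathbf{B}\mathbf{v}_t$ over a finite field $\mathbb{F}$. Worker $w\in[n]$ stores a coded block $\mathbf{W}^{(w)}$ of $\mathbf{B}$ and should return $\mathbf{a}^{(w)}_t=\mathbf{W}^{(w)}\mathbf{v}_t$. The unreliable workers form an unknown set $\Ls\subseteq[n]$ of known size $L\ge1$. Each of them belongs to the \emph{attacked} set $\Ls_t$ with probability $\al\in(0,1]$, independently over workers and time-slots. Attacked workers add a non-zero noise vector to their answers, and all other answers are correct.

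A \emph{non-adaptive scheme} fixes the number $m_t$ of tests in each time-slot and draws a contact matrix $\cM\in\{0,1\}^{M\times n}$, where $M=\sum_t m_t$, independently of $\Ls$ and of the attacks. Each row lists the workers in one test. A test of time-slot $t$ is positive exactly when it contains a member of $\Ls_t$. From the outcome vector $\by\in\{0,1\}^M$, a decoder computes an estimate $\dec(\by)$ of $\Ls$. The decoder knows all the random choices of the scheme, and conditioning on $\cM$ will mean conditioning on all of them. The scheme has \emph{error at most $\delta$} if $\P(\dec(\by)\ne\Ls)\le\delta$ for every fixed $\Ls$ of size $L$.

Let $M^\star=M^\star(n,L,\al,\delta)$ be the smallest $M$ of such a scheme. As in~\cite{JCM}, $T$ is taken as large as the scheme requires. Throughout, we write
\begin{align*}
\mu&=\max\{L,1/\al\}, & \kappa&=\min\{L,1/\al\},\\
\lambda&=L\al, & \Lambda&=\log(L/\delta),
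\end{align*}
and $\Phi=\log(n/L)+(1+\log\kappa)\Lambda$. The probability $\pi=1-(1-\al)^L$ that a time-slot contains an attack lies between $1-e^{-\lambda}$ and $\min\{1,\lambda\}$. Hence,
\begin{equation}\label{eq:pi}
\al\kappa/2\le\pi\le\al\kappa=L/\mu .
\end{equation}

\section{Optimal Group Testing for Unreliable Workers}\label{sec:gt}
About $\Lambda/\al$ time-slots must pass before, with probability $1-\delta$, every unreliable worker has been attacked. In each of them, we use only enough tests to pick out the attacked workers from among the $L$ unreliable ones, which is about $\max\{1,\lambda\}\log_2\kappa$ tests. The product of these two numbers is $\mu\Lambda\log_2\kappa$. The results below make this count rigorous.

\noindent\textbf{The $(j,b,Z)$-block design:} \textit{Each time-slot $z\in[Z]$ has $b$ blocks of $3j$ tests. In every block, each worker joins one uniformly chosen test. All choices are independent, and $M=3jbZ$.}

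\noindent\textbf{The $d$-threshold decoder:} \textit{A time-slot is called light if each of its blocks has at most $j$ positive tests. The score $I_{w,z}$ is $1$ if time-slot $z$ is light and all $b$ tests of $w$ in it are positive, and it is $0$ otherwise. The decoder outputs the workers with $\sum_z I_{w,z}\ge d$.}

\begin{theorem}\label{thm:order}
For all $L\in[n]$, $\al\in(0,1]$ and $\delta\in(0,1/2]$, a block design with the threshold decoder has error at most $\delta$ with
\begin{equation}\label{eq:upper}
M\le 72\mu\left[\log\frac nL+(5+\log\kappa)\log\frac{2L}{\delta}\right]
\end{equation}
tests, in at most $8\log(2L/\delta)/\al$ time-slots. Moreover, if
\begin{equation}\label{eq:range}
L\le n/2,\qquad \al\le 1/2,\qquad \delta\le 1/10,
\end{equation}
then $M^\star=\Theta(\mu\Phi)$, with absolute implied constants.
\end{theorem}

\begin{rem}
For $\delta=n^{-\beta}\le1/2$ and $n\ge16$, we have $\log(2n/\delta)\le\frac54(1+\beta)\log n$. The right side of~\eqref{eq:upper} is then at most
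\[
\frac{5+\log\kappa}{5\kappa}\cdot 450(1+\beta)\frac{L\log n}{\al}.
\]
The second factor is the bound of~\cite{JCM}. The first is at most $1$ and tends to $0$ as $\kappa\to\infty$.
\end{rem}

The leading constant involves the function
\[
\psi(\rho)=\min_{j\in\{1,2,\dots\}}\frac{j}{\P(\Po(\rho)<j)},\qquad \rho\ge0 .
\]

\begin{theorem}\label{thm:sharp}
Consider any sequence of parameters with
\begin{equation}\label{eq:asym}
L\le \tfrac n2,\quad \kappa\to\infty,\quad \delta\to0,\quad \log n=o(\Lambda\log\kappa).
\end{equation}
Then
\begin{equation}\label{eq:window}
\frac{(1-o(1))\lambda}{1-e^{-\lambda}}\le\frac{\al M^\star}{\Lambda\log_2\kappa}\le(1+o(1))\psi(\lambda).
\end{equation}
If, in addition, $L\al\to0$ or $L\al\to\infty$, then
\begin{equation}\label{eq:sharp}
M^\star=(1+o(1))\,\mu\log_2(\kappa)\log(L/\delta).
\end{equation}
For every fixed $\eps>0$, the upper bounds are attained within a factor $1+\eps$ by a decoder that uses $\mathrm{poly}(n,M)$ arithmetic operations.
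\end{theorem}

\begin{rem}\label{rem:poly}
If $\delta=n^{-\beta}$ with $\beta>0$ fixed, the last two conditions in~\eqref{eq:asym} follow from $\kappa\to\infty$. For example, let $L=\lceil n^\theta\rceil$ and $\al=n^{-\gamma}$, with fixed $\theta\in(0,1)$, $\gamma>0$ and $\gamma\ne\theta$. Then
\[
M^\star\sim\frac{(\theta+\beta)\min\{\theta,\gamma\}}{\log 2}\,n^{\max\{\theta,\gamma\}}\log^2 n,
\]
while the bound of~\cite{JCM} is of order $n^{\theta+\gamma}\log n$. We do not determine the constant when $\kappa$ is bounded or when $L\al=\Theta(1)$. At $L\al=1$, the two sides of~\eqref{eq:window} differ by the factor $e-1$.
\end{rem}

In~\cite{JCM}, the decoder uses $\al$ but the distribution of the tests does not. To study this kind of robustness, let $M^\star_{\rm ind}$ be the smallest $M$ for which a single design has error at most $\delta$ under every attack probability in $[\al,1]$. The decoder is given the true attack probability, and $\mu,\kappa,\Phi$ are evaluated at the lower bound $\al$.

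\begin{theorem}\label{thm:ind}
Under~\eqref{eq:range}, $M^\star_{\rm ind}=\Theta\big((\mu+L\log\kappa)\Phi\big)$, with absolute implied constants.
\end{theorem}

The proofs rest on three propositions, which are proved in Appendices~\ref{app:change}--\ref{app:bin}. Given $\cM$, let $P_S$ be the law of $\by$ when the unreliable set is $S$, where $S$ may have any size. In all converse arguments, $\Ls$ is uniform among the $L$-subsets of $[n]$, and we define
\[
\Delta=\E\sum_{w\in\Ls}D\big(P_{\Ls\setminus\{w\}}\,\big\|\,P_{\Ls}\big).
\]
Each $P_S$ is a product over time-slots. Thus $\Delta=\E\sum_t\Delta_t$, where $\Delta_t$ is the same sum of divergences for the outcomes of time-slot $t$ alone.

\begin{prop}\label{prop:change}
Under~\eqref{eq:range}, every scheme with error at most $\delta$ satisfies
\[
\frac{\Delta}{L}\ge\Big(1-\delta-\frac1{n-L+1}\Big)\Lambda-\log2\ge\frac{\Lambda}{11}.
\]
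\end{prop}

\begin{prop}\label{prop:slot}
Let $\al\le1/2$. Fix $\cM$, $\Ls$ and $t$, and let $Y$ be the outcome vector of time-slot $t$. Then, with absolute implied constants,
\begin{align}
\Delta_t&\le H(Y)/\log(1/\al),\label{eq:slotH}\\
\Delta_t&=O\big(\pi m_t/(1+\log\kappa)\big),\label{eq:slotO}\\
\Delta_t&\le\Big(1+O\Big(\frac1{\log\kappa}\Big)\Big)\frac{\pi m_t}{\log_2\kappa}\quad\text{if }\kappa\ge4.\label{eq:slotS}
\end{align}
\end{prop}

\begin{prop}\label{prop:bin}
Assume~\eqref{eq:asym}. Fix $\rho\ge0$, an integer $j\ge1$ and $\eps\in(0,1/4]$, and let $\sigma=\P(\Po(\rho)<j)$. Let $g$ be a sequence of positive integers with $\lambda/g\to\rho$. Then, eventually, there is a scheme with error at most $\delta$, a decoder using $\mathrm{poly}(n,M)$ arithmetic operations, and
\[
M\le(1+O(\eps))\,\frac{gj}{\sigma}\cdot\frac{\Lambda\log_2\kappa}{\al},
\]
where the implied constant is absolute.
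\end{prop}

We also use the Chernoff bounds
\begin{align}
\P(\Bin(Z,p)\ge d)&\le(eZp/d)^d,\label{eq:up}\\
\P(\Bin(Z,p)\le d)&\le s^{-d}e^{-(1-s)Zp},\label{eq:low}
\end{align}
which hold for all real $d>0$ and $s\in(0,1)$.

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Consider a block design with $j\ge2L\al$. The tests chosen by a reliable worker are independent of the outcomes. Such a worker can score only in a light time-slot with an attack, and it then does so with probability at most $3^{-b}$. By~\eqref{eq:pi},
\begin{equation}\label{eq:rel}
\P(I_{w,z}=1)\le\al\kappa\,3^{-b},\qquad w\notin\Ls .
\end{equation}
For $w\in\Ls$, the event $G_{w,z}=\{w\in\Ls_z,\ |\Ls_z|\le j\}$ implies $I_{w,z}=1$. Markov's inequality, applied to $|\Ls_z\setminus\{w\}|$, gives
\begin{equation}\label{eq:unrel}
\P(I_{w,z}=1)\ge\P(G_{w,z})\ge\al/2,\qquad w\in\Ls .
\end{equation}
The scores of a worker are i.i.d.\ over time-slots. We choose $d=\log(2L/\delta)>1$, $j=\lceil2L\al\rceil$, $Z=\lceil7d/\al\rceil$ and
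\[
b=\left\lceil4+\log\kappa+\log(n/L)/d\right\rceil .
\]
Then $j\le3\al\mu$ and $Z\le8d/\al$, so $M=3jbZ$ satisfies~\eqref{eq:upper}.

By~\eqref{eq:unrel} and~\eqref{eq:low} with $s=1/e$, a given unreliable worker is missed with probability at most
\[
\exp\big(d-\tfrac72(1-1/e)d\big)\le e^{-d}=\delta/(2L).
\]
By~\eqref{eq:rel} and~\eqref{eq:up}, a given reliable worker is accused with probability at most
\[
(8e\kappa3^{-b})^d\stackrel{\rm(a)}{\le}\Big(\frac{8e}{81}\Big)^d\frac Ln\stackrel{\rm(b)}{\le}\frac{\delta}{2n},
\]
where (a) uses $3^{-b}\le3^{-4}\kappa^{-1}(L/n)^{1/d}$ and (b) uses $8e/81<1/e$. A union bound proves the first claim, and hence $M^\star=O(\mu\Phi)$ under~\eqref{eq:range}.

For the converse, take any scheme with error at most $\delta$. Proposition~\ref{prop:change} and~\eqref{eq:slotO} give $L\Lambda=O(\pi M/(1+\log\kappa))$. Since $\pi\le L/\mu$, we get $M=\Omega(\mu(1+\log\kappa)\Lambda)$. Next, Fano's inequality gives
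\begin{align}
I(\Ls;\by\,|\,\cM)&\ge0.9\log\tbinom nL-h(0.1)\nonumber\\
&\ge0.4L\log(n/L),\label{eq:fano}
\end{align}
because $h(0.1)<\frac12\log2\le\frac12\log\binom nL$. Let $B_t$ indicate that $\Ls_t\neq\varnothing$. The vector $\bm B=(B_t)_t$ is independent of $(\Ls,\cM)$, and all tests of time-slot $t$ are negative when $B_t=0$. Therefore,
\[
I(\Ls;\by\,|\,\cM)\le I(\Ls;\by\,|\,\cM,\bm B)\le\pi M\log2 .
\]
Together with~\eqref{eq:fano}, this yields $M=\Omega(\mu\log(n/L))$. The two lower bounds imply $M=\Omega(\mu\Phi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Under~\eqref{eq:asym}, we have $n-L\to\infty$, $\Lambda\to\infty$ and $\al\to0$. Proposition~\ref{prop:change} and~\eqref{eq:slotS} give
\[
(1-o(1))L\Lambda\le\Delta\le(1+o(1))\pi M/\log_2\kappa .
\]
Moreover, $\pi=1-e^{-(1+o(1))\lambda}=(1+o(1))(1-e^{-\lambda})$. This proves the lower bound in~\eqref{eq:window}.

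We next record some properties of $\psi$. Clearly, $\psi(0)=1$. The $j$th term in its definition is at least $j$, so locally $\psi$ is a minimum of finitely many continuous functions and is continuous. For $N\sim\Po(\rho)$, we have $\rho\,\P(N<j)=\E[N\mathbf 1\{N\le j\}]\le j$, so $\psi(\rho)\ge\rho$. Taking $j=\lceil\rho+\rho^{2/3}\rceil$ and using Chebyshev's inequality, we find $\psi(\rho)/\rho\to1$ as $\rho\to\infty$.

It suffices to prove the upper bound along subsequences on which $\lambda$ has a limit in $[0,\infty]$. If the limit is a finite number $\rho$, we apply Proposition~\ref{prop:bin} with $g=1$ and the $j$ that attains $\psi(\rho)$. If $\lambda\to\infty$, we fix $\rho$ with $\psi(\rho)\le(1+\eps)\rho$, and take $g=\lceil\lambda/\rho\rceil$ and the $j$ that attains $\psi(\rho)$. In both cases, eventually,
\[
gj/\sigma=g\psi(\rho)\le(1+2\eps)\psi(\lambda).
\]
Since $\eps$ is arbitrary, this proves~\eqref{eq:window} and the claim on the decoder. Both sides of~\eqref{eq:window} are $(1+o(1))\max\{1,\lambda\}=(1+o(1))\al\mu$ when $\lambda\to0$ or $\lambda\to\infty$, which gives~\eqref{eq:sharp}.
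\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
Take the design of Theorem~\ref{thm:order} for a value $\al'$, and replace $(j,b)$ by $(2j,b+1)$. This multiplies $M$ by at most $4$. The bounds~\eqref{eq:rel} and~\eqref{eq:unrel}, with their right sides evaluated at $\al'$ and the old $b$, now hold for every attack probability in $[\al',2\al']\cap(0,1]$. So the error is at most $\delta$ on that interval. We concatenate these designs over all $\al'=2^i\al\le1$ with $i\ge0$, and the decoder reads the appropriate one. Each costs $O(\max\{L,1/\al'\}\Phi)$ tests. The values $1/\al'$ sum to at most $2/\al$, and at most $1+\log_2\kappa$ of them are at most $L$. This proves the upper bound.

For the converse, we already have $M^\star_{\rm ind}\ge M^\star=\Omega(\mu\Phi)$, which suffices if $\kappa<2$. Otherwise, let $r=\lfloor\log_2\kappa\rfloor\ge1$. For $i\in[r]$, let $H_i$ and $I_i$ denote entropy and mutual information under the attack probability $2^{-i}\in[\al,1/2]$. Then
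\begin{align}
\sum_{u=1}^M H_i(\by_u|\cM)&\ge I_i(\Ls;\by|\cM)+H_i(\by|\Ls,\cM)\nonumber\\
&\stackrel{\rm(a)}{\ge}0.4L\log\frac nL+\frac{i\log2}{11}L\Lambda,\label{eq:scale}
\end{align}
where (a) follows from~\eqref{eq:fano}, \eqref{eq:slotH} and Proposition~\ref{prop:change}.

Fix $\cM$ and a test with $n_u\ge1$ workers; empty tests have zero entropy. The number of attacked workers in this test has mean $x_i=2^{-i}Ln_u/n$. It is a sum of indicators with non-positive covariances, so its variance is at most $x_i$. By the inequalities of Markov and Chebyshev, the probability $q_i$ of a negative outcome satisfies $1-q_i\le x_i$ and $q_i\le1/x_i$. Since $h(q)\le2\sqrt{q(1-q)}$,
\[
\sum_{i=1}^r h(q_i)\le2\sum_{i=1}^r\min\{x_i,1/x_i\}^{1/2}\le\frac4{1-2^{-1/2}}<14 .
\]
Summing~\eqref{eq:scale} over $i\in[r]$, we conclude that $M=\Omega(rL\log(n/L)+r^2L\Lambda)=\Omega(L\Phi\log\kappa)$.
\end{proof}

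\section{Distributed Scheme}\label{sec:scheme}
We now insert the design of Theorem~\ref{thm:order} into the coding scheme of~\cite[Sec.~IV]{JCM}. The only further change is a set of extra rows for reconstruction. We assume that the noise vectors are independent of the parity-check matrix below.

\subsection{Encoding}
Append to $\cM$ a total of $\lceil\log_2(L/\delta)\rceil$ blocks of $2L$ rows, each worker independently joining one uniform row of every block. The number of rows becomes $M'=M+2L\lceil\log_2(L/\delta)\rceil=O(\mu\Phi)$, and we assume $M'<n$. Replace the ones by independent uniform elements of $\mathbb F\setminus\{0\}$ to obtain $\pM$. The server splits $\mathbf B$ into $k=n-M'$ blocks of rows and encodes them with a $k$-dimensional subcode of the null space of $\pM$.

\subsection{Identifying the Unreliable Workers}
The server performs a test by evaluating its parity equation on the answers of its time-slot. The equation holds if no worker in the test is attacked. Otherwise, fix an attacked worker in the test and all coefficients except its own. At most one value of that coefficient satisfies the equation. Hence all $M$ outcomes are correct except with probability at most $M/(|\mathbb F|-1)$.

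\subsection{Reconstruction and Decoding}
In an appended block, a given $w\in\Ls$ shares its row with another unreliable worker with probability at most $1/2$. Thus, except with probability $\delta$, each $w\in\Ls$ is the only unreliable worker in some row. That row expresses $\mathbf a^{(w)}_t$ in terms of reliable answers, for every $t$. All $T$ products are therefore recovered with probability at least $1-2\delta-M/(|\mathbb F|-1)$.

In the setting of Remark~\ref{rem:poly}, the code rate $k/n$ tends to $1$ whenever $\max\{\theta,\gamma\}<1$, whereas the construction of~\cite{JCM} requires $\theta+\gamma<1$. The saving is in the number of parity checks, not in their total weight. Each worker joins $bZ=O(\Phi/\al)$ tests, which for $\delta=n^{-\beta}$ can exceed the average in~\cite{JCM} by a factor $O(1+\log\kappa)$.

\begin{thebibliography}{99}
\bibitem{solanki} A.~Solanki, M.~Cardone, and S.~Mohajer, ``Non-colluding attacks identification in distributed computing,'' in \emph{Proc. IEEE ITW}, 2019.
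\bibitem{jain22} S.~Jain, M.~Cardone, and S.~Mohajer, ``Identifying reliable machines for distributed matrix-vector multiplication,'' in \emph{Proc. IEEE ISIT}, 2022, pp.~820--825.
\bibitem{JCM} S.~Jain, M.~Cardone, and S.~Mohajer, ``Probabilistic group testing in distributed computing with attacked workers,'' arXiv:2305.06526, 2023.
\bibitem{dorfman} R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, no.~4, pp.~436--440, 1943.
\bibitem{survey} M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, no.~3--4, pp.~196--392, 2019.
\bibitem{JCMj} S.~Jain, M.~Cardone, and S.~Mohajer, ``Probabilistic group testing for distributed matrix-vector products with attacked workers,'' journal version of~\cite{JCM}.
\bibitem{atia} G.~K. Atia and V.~Saligrama, ``Boolean compressed sensing and noisy group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, pp.~1880--1901, 2012.
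\bibitem{cheraghchi} M.~Cheraghchi, A.~Hormati, A.~Karbasi, and M.~Vetterli, ``Group testing with probabilistic tests: Theory, design and application,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, pp.~7057--7067, 2011.
\bibitem{arpino} G.~Arpino, N.~Grometto, and A.~S. Bandeira, ``Group testing in the high dilution regime,'' in \emph{Proc. IEEE ISIT}, 2021, pp.~1955--1960.
\bibitem{cheng} X.~Cheng, S.~Jaggi, and Q.~Zhou, ``Generalized group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~3, pp.~1413--1451, 2023.
\bibitem{chan} C.~L. Chan, P.~H. Che, S.~Jaggi, and V.~Saligrama, ``Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms,'' in \emph{Proc. Allerton Conf.}, 2011.
\bibitem{JAS} O.~Johnson, M.~Aldridge, and J.~Scarlett, ``Performance of group testing algorithms with near-constant tests per item,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, pp.~707--723, 2019.
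\bibitem{OP} O.~Ordentlich and Y.~Polyanskiy, ``Low complexity schemes for the random access Gaussian channel,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{malyutov} M.~B. Malyutov, ``The separating property of random matrices,'' \emph{Math. Notes}, vol.~23, no.~1, pp.~84--91, 1978.
\bibitem{SC} J.~Scarlett and V.~Cevher, ``Phase transitions in group testing,'' in \emph{Proc. ACM-SIAM SODA}, 2016.
\bibitem{coja} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick, ``Optimal group testing,'' arXiv:1911.02287, 2019.
\end{thebibliography}

\appendices

\section{Proof of Proposition~\ref{prop:change}}\label{app:change}
The decoder has no guarantee on sets of size $L-1$, so we complete such a set with a simulated worker. Given $(\cM,\Ls)$, draw $W$ uniformly from $\Ls$ and, independently, $V$ uniformly from $[n]\setminus\Ls$. Then draw $\by'\sim P_{\{V\}}$. Given all these variables, let $\by\sim P_\Ls$ under the measure $\P$, and let $\by\sim P_{\Ls\setminus\{W\}}$ under the measure $\Q$. By the chain rule, $D(\Q\|\P)=\Delta/L$. Let $\Ls'=(\Ls\setminus\{W\})\cup\{V\}$ and
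\[
\mathcal E=\{\dec(\by)\ne\Ls\}\cap\{\dec(\by\vee\by')=\Ls'\}.
\]

Under $\P$, the first event has probability at most $\delta$. Given $(\cM,\Ls,V,\by,\by')$, the worker $W$ is still uniform on $\Ls$, and the second event holds for at most one value of $W$. Hence $\P(\mathcal E)\le\delta/L$.

Under $\Q$, the vector $\by\vee\by'$ has conditional law $P_{\Ls'}$. Since $|\Ls'|=L$ and $\Ls'$ is independent of $\cM$, the second event fails with probability at most $\delta$. Given $(\cM,\Ls\setminus\{W\},\by)$, the worker $W$ is uniform on the remaining $n-L+1$ workers. So the first event fails with probability at most $1/(n-L+1)$.

The data processing inequality now gives
\begin{align*}
\frac\Delta L&\ge\Q(\mathcal E)\log\frac1{\P(\mathcal E)}-\log2\\
&\ge\Big(1-\delta-\frac1{n-L+1}\Big)\Lambda-\log2 .
\end{align*}
Under~\eqref{eq:range}, we have $n-L+1\ge2$ and $\Lambda\ge\log10$. The right side is therefore at least $(0.4-\log_{10}2)\Lambda\ge\Lambda/11$. \hfill$\square$

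\section{Proof of Proposition~\ref{prop:slot}}\label{app:slot}
Let $\phi(x)=x\log x-x+1$. For $a\in(0,1)$ and $p\in[0,1]$, define
\[
F_a(p)=\phi\Big(\frac{1-p}{1-a}\Big),\quad K_a(p)=D(\Ber(p)\|\Ber(a)).
\]
Suppose that $A\sim\Ber(a)$ and $p(Y)=\P(A=1|Y)$. The likelihood ratio of $P_{Y|A=0}$ to $P_Y$ is $(1-p(Y))/(1-a)$, and its mean is $1$. Hence,
\begin{equation}\label{eq:ident}
\begin{split}
D(P_{Y|A=0}\|P_Y)&=\E F_a(p(Y)),\\
I(A;Y)&=\E K_a(p(Y)).
\end{split}
\end{equation}

\begin{lemma}\label{lem:FK}
For all $a\in(0,1)$ and $p\in[0,1]$,
\[
F_a(p)\le\min\left\{\frac1{\log(1/a)},\frac{\max\{p,a\}}{1-a}\right\}K_a(p).
\]
\end{lemma}
\begin{proof}
Both functions and their first derivatives vanish at $a$. On $(0,1)$,
\[
K_a''(x)=\frac1{x(1-x)},\qquad F_a''(x)=\frac{x}{1-a}K_a''(x).
\]
Taylor's formula with integral remainder gives the second bound. For the first, let $\ell=\log(1/a)$ and $f=K_a/\ell-F_a$. The point $p^*=(1-a)/\ell$ lies in $(a,1)$, and $f$ is convex on $[0,p^*]$ and concave on $[p^*,1]$. Since $f(a)=f'(a)=0$, we have $f\ge0$ on $[0,p^*]$. Since $f(p^*)\ge0$ and $f(1)=0$, we also have $f\ge0$ on $[p^*,1]$.
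\end{proof}

\noindent\textbf{Proof of~\eqref{eq:slotH}:} For $w\in\Ls$, let $A_w$ indicate that $w\in\Ls_t$. Removing $w$ from $\Ls$ has the same effect on $Y$ as conditioning on $A_w=0$. Therefore,
\begin{align*}
\Delta_t&=\sum_{w\in\Ls}D(P_{Y|A_w=0}\|P_Y)\\
&\stackrel{\rm(a)}{\le}\sum_{w\in\Ls}\frac{I(A_w;Y)}{\log(1/\al)}\stackrel{\rm(b)}{\le}\frac{H(Y)}{\log(1/\al)},
\end{align*}
where (a) follows from~\eqref{eq:ident} and Lemma~\ref{lem:FK}, and (b) from the independence of the $A_w$.

\noindent\textbf{Proof of~\eqref{eq:slotS}:} Let $\kappa\ge4$, let $B$ indicate that $\Ls_t\ne\varnothing$, and let $\tilde P$ denote laws conditioned on $B=1$. Under $\tilde P$, each $A_w$ is $\Ber(a)$ with $a=\al/\pi$. By~\eqref{eq:pi}, $1/\kappa\le a\le2/\kappa\le1/2$. Put $\ell=\log(1/a)$ and $\pi'=1-(1-\al)^{L-1}$. Since $Y=\mathbf 0$ when $B=0$, the chain rule for the pair $(B,Y)$ gives
\begin{equation}\label{eq:chain}
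D(P_{Y|A_w=0}\|P_Y)\le K_\pi(\pi')+\pi D(\tilde P_{Y|A_w=0}\|\tilde P_Y),
\end{equation}
where we used $\pi'\le\pi$. For the first term,
\begin{equation}\label{eq:chi}
K_\pi(\pi')\stackrel{\rm(c)}{\le}\frac{(\pi-\pi')^2}{\pi(1-\pi)}=\frac{\al^2(1-\al)^{L-2}}{\pi}\stackrel{\rm(d)}{\le}\frac{2\al}L,
\end{equation}
where (c) is the bound $D\le\chi^2$, and (d) uses $\pi\ge L\al(1-\al)^{L-1}$.

For the second term, we compare the law of $\bm A=(A_w)_{w\in\Ls}$ under $\tilde P$ with $\Ber(a)^{\otimes L}$. Note that $(1-\al)/(1-a)=\pi/\pi'$, and that $1\le\pi/\pi'\le L/(L-1)$ by the concavity of $x\mapsto1-(1-\al)^x$. At a vector of weight $i\ge1$, the ratio of the two laws is thus
\[
\frac{\al^i(1-\al)^{L-i}}{\pi a^i(1-a)^{L-i}}=\pi^{i-1}\Big(\frac\pi{\pi'}\Big)^{L-i}\le e .
\]
Fix an outcome $y$ with $\tilde P(Y=y)=e^{-s}>0$, and let $p_w=\tilde P(A_w=1|Y=y)$. The conditional law of $\bm A$ has density at most $e^{s+1}$ with respect to $\Ber(a)^{\otimes L}$. The divergence from a product measure is at least the sum of the marginal divergences, so
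\[
\sum_{w\in\Ls}K_a(p_w)\le s+1 .
\]
Also, $p_w\le ae^s$ by Bayes' rule. If $s\ge\ell/2$, we use the first bound of Lemma~\ref{lem:FK} and $s+1\le s(1+2/\ell)$. If $s<\ell/2$, then $\max\{p_w,a\}\le\sqrt a$ and we use the second bound. In both cases,
\[
\sum_{w\in\Ls}F_a(p_w)\le\frac s\ell\Big(1+\frac2\ell\Big)+(2+\ell)\sqrt a .
\]
The mean of $s$ under $\tilde P$ is an entropy, so it is at most $m_t\log2$. Averaging over $y$ and using~\eqref{eq:ident}--\eqref{eq:chi}, we get
\[
\frac{\Delta_t}\pi\le2a+(2+\ell)\sqrt a+\frac{m_t\log2}{\ell}\Big(1+\frac2\ell\Big).
\]
The first two terms are $O(\ell^{-2})$ because $a=e^{-\ell}$, and $\ell\ge\log\kappa-\log2$. This proves~\eqref{eq:slotS} for $m_t\ge1$. If $m_t=0$, then $\Delta_t=0$.

\noindent\textbf{Proof of~\eqref{eq:slotO}:} By~\eqref{eq:slotS}, we may assume $\kappa<4$ and $m_t\ge1$. If $\al>1/4$, then~\eqref{eq:slotH} gives $\Delta_t\le m_t\le4\pi m_t$. Otherwise $L\le3$. Each likelihood ratio is at most $1/(1-\al)$, so $\Delta_t\le3\log\frac1{1-\al}\le6\al\le6\pi m_t$. \hfill$\square$

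\section{Proof of Proposition~\ref{prop:bin}}\label{app:bin}
The design has two parts, which are drawn independently and occupy different time-slots. The first gives a rough estimate $\cC$ of $\Ls$. Only the decoder uses $\cC$, so the scheme is non-adaptive. All inequalities below hold far enough along the sequence. Since $\log(n/\delta)\le\log n+\Lambda$, condition~\eqref{eq:asym} implies
\begin{equation}\label{eq:small}
n\kappa^{-c\Lambda}=o(\delta)\quad\text{for every fixed }c>0 .
\end{equation}

\begin{lemma}\label{lem:list}
Assume~\eqref{eq:asym} and fix $\eta\in(0,1)$. There is a block design with at most $243\eta\mu\Lambda\log\kappa$ tests for which, with probability $1-o(\delta)$, the threshold decoder outputs a set $\cC\subseteq\Ls$ with $|\Ls\setminus\cC|\le\eta L$.
\end{lemma}
\begin{proof}
Take $d=\eta\Lambda$ and the block design with parameters $(\lceil2L\al\rceil,\lceil2\log\kappa\rceil,\lceil8d/\al\rceil)$. These are at most $3\al\mu$, $3\log\kappa$ and $9d/\al$, respectively, which gives the number of tests. By~\eqref{eq:rel}, a reliable worker scores with probability at most $\al/\kappa$. By~\eqref{eq:up} and~\eqref{eq:small},
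\[
\P(\cC\not\subseteq\Ls)\le n(9e/\kappa)^{\eta\Lambda}=o(\delta).
\]

Let $u=\lceil8/\eta\rceil$ and fix $U\subseteq\Ls$ with $|U|=u$. For $w\ne w'$, we have $\P(G_{w,z}\cap G_{w',z})\le\al^2$. By~\eqref{eq:unrel} and Bonferroni's inequality, some member of $U$ scores in time-slot $z$ with probability at least $u\al/2-u^2\al^2/2\ge u\al/4$. The number of such time-slots is binomial with mean at least $2ud$, and it is less than $ud$ if $U\cap\cC=\varnothing$. By~\eqref{eq:low} with $s=1/2$,
\[
\P(U\cap\cC=\varnothing)\le(2/e)^{ud}\le e^{-ud/4}\le e^{-2\Lambda}.
\]
Markov's inequality, applied to the number of $u$-subsets of $\Ls\setminus\cC$, now gives
\[
\P(|\Ls\setminus\cC|>\eta L)\le\frac{\binom Lu e^{-2\Lambda}}{\binom{\lceil\eta L\rceil}{u}}\le\Big(\frac2\eta\Big)^u\frac{\delta^2}{L^2}=o(\delta).\qedhere
\]
\end{proof}

Since $\lambda/g\le\rho+1$ and $g\ge1$, we have
\begin{equation}\label{eq:load}
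\al\mu\le(\rho+1)g,\qquad L/g\le(\rho+1)\kappa .
\end{equation}
We apply Lemma~\ref{lem:list} with $\eta=\eps\sigma/(243(\rho+1))$. By~\eqref{eq:load}, the first part then has at most $\eps g\Lambda\log(\kappa)/\al$ tests. In the error analysis, we fix a set $\cC$ with the two properties in the lemma.

\noindent\textbf{The bin design:} Let $q=2^{-1/j}$,
\[
\tau=\lceil(1+3\eps)j\log_2\kappa\rceil,\qquad Z=\left\lceil\frac{(1+4\eps)\Lambda}{(1-\eps)\sigma\al}\right\rceil,
\]
and let $\nu=\Ber(1-q)^{\otimes\tau}$. Each of $Z$ time-slots has $g$ bins of $\tau$ tests. In every time-slot, each worker $w$ draws a uniform bin and a word $X_w\sim\nu$, and joins the tests of its bin at which $X_w$ equals $1$. All draws are independent. This part has $g\tau Z$ tests, so the total number of tests is as claimed.

\noindent\textbf{The bin decoder:} Fix a time-slot and a worker $w$. Let $y$ be the outcome vector of the bin of $w$, and let $\cC_w$ be the set of members of $\cC\setminus\{w\}$ in that bin. Write $X_S=\bigvee_{v\in S}X_v$, with $X_\varnothing=\mathbf 0$. For $i\in[j]$, let
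\[
\cW_i=\bigcup_{S\subseteq\cC_w,\ |S|=i-1}\{x\in\{0,1\}^\tau: x\vee X_S=y\}.
\]
Worker $w$ scores if $y\ne\mathbf 0$ and, for some $i\in[j]$,
\[
X_w\in\cW_i\quad\text{and}\quad\nu(\cW_i)\le\kappa^{-1-\eps}.
\]
The decoder outputs the workers that score at least $d=\eps\Lambda/\log(1/\eps)$ times. There are at most $n^j$ sets $S$ for each $i$, and $2^\tau\le2n^{2j}$ words, so the number of operations is polynomial. Given $\cC$, the scores of a worker are i.i.d.\ over time-slots.

\noindent\textbf{Reliable workers:} If $w\notin\Ls$, then $X_w$ is independent of $(y,\cW_1,\dots,\cW_j)$, and $\P(y\ne\mathbf 0)\le\pi\le\al\kappa$. So $w$ scores with probability at most $j\al\kappa^{-\eps}$. The ratio $Z\al/d$ is bounded. By~\eqref{eq:up} and~\eqref{eq:small}, some reliable worker is accused with probability at most
\[
n\big(ejZ\al\kappa^{-\eps}/d\big)^d\le n\kappa^{-\eps d/2}=o(\delta).
\]

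\noindent\textbf{Unreliable workers:} Let $w\in\Ls$. Condition on the bin of $w$ and on $w$ being attacked, and let $\cA\ni w$ be the set of attacked workers in this bin. Each other member of $\Ls$ lies in $\cA$ independently with probability $\al/g$. Hence $|\cA|-1$ converges in law to $\Po(\rho)$. Also, $\cA\setminus\{w\}\not\subseteq\cC$ with probability at most $\eta\lambda/g$. It follows that
\begin{equation}\label{eq:good}
\P\big(|\cA|\le j,\ \cA\setminus\{w\}\subseteq\cC\big)\ge\sigma-\eta\rho-o(1).
\end{equation}

Condition further on a value of $\cA$ in this event, and let $i=|\cA|$. We show that $w$ scores with probability $1-o(1)$, uniformly in $\cC$, $w$ and $\cA$. The words are still i.i.d.\ with law $\nu$ and independent of the bins. We have $y=X_\cA$, so $X_w\in\cW_i$, and $\P(y=\mathbf 0)\le q^\tau=o(1)$. It remains to bound $\nu(\cW_i)$.

For $R\subseteq\cA\setminus\{w\}$, let $u=i-|R|\in[i]$. Let $p_R$ be the probability, given the words of $\cA$, that the OR of $X_R$ and $u$ fresh words equals $y$. This probability is a product over the $\tau$ coordinates. A coordinate at which $X_R$ is $1$ contributes the factor $1$. A coordinate at which $X_R$ is $0$ contributes $q^u$ if $y$ is $0$ there, and $1-q^u$ otherwise. Now $y$ is itself the OR of $X_R$ and the $u$ words of $\cA\setminus R$. Hence $-\log p_R$ is a sum of $\tau$ i.i.d.\ bounded variables. With $x=q^u\in[1/2,1)$, their mean is
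\[
q^{i-u}h(x)\stackrel{\rm(a)}{\ge}\frac{h(x)}{2x}\stackrel{\rm(b)}{\ge}\log\frac1x=\frac{u\log2}{j}.
\]
Here (a) uses $q^i\ge q^j=1/2$. Step (b) is equivalent to $x\log x-(1-x)\log(1-x)\ge0$, which holds because this function is concave on $[1/2,1]$ and vanishes at both ends. There are at most $2^j$ sets $R$. By the law of large numbers, with probability $1-o(1)$,
\begin{equation}\label{eq:typ}
p_R\le\kappa^{-(1+2\eps)(i-|R|)}\quad\text{for all }R\subseteq\cA\setminus\{w\}.
\end{equation}

Fix words of $\cA$ that satisfy~\eqref{eq:typ}. A set $S$ in the definition of $\cW_i$ consists of $R=S\cap\cA$ and of $i-|R|-1$ members of $\Ls\setminus\cA$ that lie in the bin. Under our conditioning, the members of $\Ls\setminus\cA$ lie in the bin independently, each with probability $\frac{(1-\al)/g}{1-\al/g}\le1/g$, and their words are fresh. A union bound over $S$ gives
\begin{align*}
\E\,\nu(\cW_i)&\le\sum_{R\subseteq\cA\setminus\{w\}}(L/g)^{i-|R|-1}p_R\\
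&\le2^j(\rho+1)^j\kappa^{-1-2\eps},
\end{align*}
where we used~\eqref{eq:load} and~\eqref{eq:typ}. By Markov's inequality, $\nu(\cW_i)\le\kappa^{-1-\eps}$ with probability $1-O(\kappa^{-\eps})$, as required.

We now remove the conditioning. By~\eqref{eq:good} and $\eta\rho<\eps\sigma$, worker $w$ scores in each time-slot with probability at least $(1-\eps)\sigma\al$. Its expected total score is thus at least $(1+4\eps)\Lambda$. By~\eqref{eq:low} with $s=\eps\le1/4$, some unreliable worker is missed with probability at most
\[
Le^{\eps\Lambda-(1-\eps)(1+4\eps)\Lambda}\le Le^{-(1+\eps)\Lambda}=\delta e^{-\eps\Lambda}=o(\delta).
\]
Adding the failure probability of Lemma~\ref{lem:list} and the probability of a false accusation, the total error is $o(\delta)$, which is eventually at most $\delta$. \hfill$\square$

\end{document}
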